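# Reproducing Centralized Gradient Descent in Federated Learning: Near-Optimal Communication under Hessian Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) methods with local updates and client sampling are designed to match the guarantees of centralized training, one guarantee at a time. We ask how much communication is needed to return the centralized model itself. The target is $T$ steps of gradient descent with Gaussian perturbation on a nonconvex average of $P$ functions whose Hessians differ by at most $\zeta$.

We determine the answer up to logarithmic factors. For step size $1/L$, gradient scale $\varepsilon$ and noise $\sigma\le\varepsilon/\sqrt d$ per coordinate, let $\Lambda=T(\zeta\varepsilon/(L\sigma))^{2/3}$. When $\Lambda\le T$ and $p$ clients participate per round, $\tilde\Theta(\Lambda+(P+P^{2/3}\Lambda)/p)$ rounds are necessary and sufficient. Our algorithm, PLEDGE, reproduces the law of the whole trajectory up to total variation $\nu$, at a cost polylogarithmic in $1/\nu$. The lower bound allows unlimited local computation and applies even to a coarse approximation of the last iterate. Without perturbation, almost one round per step is necessary, even for polynomially small $\zeta/L$.

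## 1. Introduction

In FL, $P$ clients hold functions $f_1,\dots,f_P$ and a server seeks to minimize their average $f$. Communication is the scarce resource. It is saved by local updates, which replace many synchronized steps with one exchange, and by client sampling, which involves only $p$ clients in each round.

Both devices work well when the clients have similar Hessians [11, 14, 18]. In particular, FLEDGE [2] lets one client run perturbed local steps, corrected by a variance-reduced estimator built from sampled clients. Given enough local computation, it finds an $\varepsilon$-stationary point in $\tilde O(\zeta\Delta/\varepsilon^2)$ rounds once $p\ge\sqrt P$, where $\Delta$ is the initial gap. Separate arguments in [2] show that it escapes saddle points and converges linearly under the PL condition.

These are three properties of centralized perturbed gradient descent, but they do not say that the two methods return the same model. Near a saddle point, a small gradient error can decide which basin is entered. Any property that depends on the basin, such as the final loss or the test error, therefore needs a new analysis.

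This suggests a question. *Can local updates and client sampling reproduce the output distribution of centralized perturbed gradient descent, and at what cost?* A method that does so inherits all of its high-probability guarantees at once. To our knowledge, the communication complexity of this task has not been studied. We show that the perturbation, which [2] adds to escape saddle points, is also what makes a saving possible.

### 1.1. Contributions

First, we give PLEDGE (Probed Local Emulation with a Debiased Gradient Estimator). (i) It reproduces any algorithm driven by Gaussian-perturbed full gradients, including momentum and adaptive methods. (ii) Its cost depends on $\zeta$ and on the length of the trajectory, and needs no bound on the smoothness of $f$. (iii) It verifies an arbitrarily long run of local steps by inspecting $O(1)$ of them in expectation.

Next, we prove a matching lower bound for perturbed gradient descent. It holds for randomized protocols with adaptive client selection, unlimited local computation and arbitrary replies of polynomial length. Three conclusions follow.

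(i) Reproducing is harder than optimizing. With $\sigma=\varepsilon/\sqrt d$ and $\zeta\sqrt d\le L$, the leading term is $(dL\zeta^2)^{1/3}\Delta/\varepsilon^2$ rounds in place of $\zeta\Delta/\varepsilon^2$.

(ii) In that regime, after initialization, sampling becomes free at $p\approx P^{2/3}$. For finding stationary points, this SAGA-type threshold is suboptimal and FLEDGE lowers it to $\sqrt P$. For reproducing the centralized model, it is optimal.

(iii) For $\sigma=0$, local updates and client sampling save only polylogarithmic factors.

Appendix A compares these results with earlier work and credits the techniques we use.

## 2. PLEDGE: Probed Local Emulation with a Debiased Gradient Estimator

Let $f=\frac1P\sum_{i=1}^Pf_i$ on $\mathbb R^d$, with $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta$ for all $i,j,x$. A *centralized algorithm* is a sequence of measurable maps $\mathcal A_t$ that generates, from a given $x^0$,

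$$g^t=\nabla f(x^t)+\sigma\xi^t,\qquad x^{t+1}=\mathcal A_t(g^0,\dots,g^t)\qquad(0\le t<T),\tag{1}$$

where the $\xi^t\sim N(0,I_d)$ are independent. Its *path length* is $\sum_{t=1}^T\|x^t-x^{t-1}\|$.

We identify the server with client 1, so it has free access to $f_1$. In each *round* it contacts at most $p\le P$ clients, and each such exchange is one *contact*. If client 1 is a separate machine, relaying changes the costs of our algorithm by a constant factor.

### 2.1. Algorithm description

Write $h_i=f_i-f_1$ and $h=f-f_1$, so that every $\nabla h_i$ is $\zeta$-Lipschitz. The server stores a past gradient $y_i$ of each $h_i$. Time is cut into blocks. In the block starting at time $a$, an *estimate* is a fresh draw of

$$\frac1P\sum_{i=1}^Py_i+\frac1b\sum_{k=1}^b\big(\nabla h_{i_k}(x^a)-y_{i_k}\big),\qquad i_1,\dots,i_b\text{ i.i.d. uniform on }[P].\tag{2}$$

Within this block, let $\ell_t=\sum_{s=a+1}^t\|x^s-x^{s-1}\|$. Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

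**Algorithm 1** PLEDGE$(x^0,K,D,b)$

Set $y_i\leftarrow\nabla h_i(x^0)$ for all $i$, and $a\leftarrow0$. While $a<T$:

1. Draw an estimate $v$ from (2).
2. **Draft.** For $t=a,a+1,\dots$, compute $g^t=\nabla f_1(x^t)+v+\sigma\xi^t$ with fresh noise, and $x^{t+1}=\mathcal A_t(g^0,\dots,g^t)$. Stop on reaching the first $x^\tau$ with $\tau=(a+K)\wedge T$ or $\ell_\tau>D$.
3. **Verify.** Draw $J\sim\mathrm{Poisson}(2)$ and, given the draft, independent copies $\hat W_1,\dots,\hat W_J$ of (4) below. Accept with probability $\prod_{k=1}^J\frac{1+\mathrm{clip}(\hat W_k)}2$. Otherwise discard the draft and return to step 2.
4. **Refresh.** Set $y_i\leftarrow\nabla h_i(x^\tau)$ for the next $P\wedge\lceil P\ell_\tau/(D\sqrt b)\rceil$ clients in cyclic order. Set $a\leftarrow\tau$.

A *probe* of a draft consists of three independent draws: an estimate $\hat v$, a uniform client $i$, and a uniform $U\in[0,D)$. Let $s$ be the first index with $a<s<\tau$ and $\ell_s>U$, or $s=\infty$ if there is none. For $a\le t<\tau$, the probe defines

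$$\hat u^t=\frac1\sigma\left(\hat v-v+\mathbb 1[s\le t]\,D\,\frac{\nabla h_i(x^s)-\nabla h_i(x^{s-1})}{\|x^s-x^{s-1}\|}\right).\tag{3}$$

From two independent probes $\hat u$ and $\check u$ we form

$$\hat W=\sum_{t=a}^{\tau-1}\Big(\langle\hat u^t,\xi^t\rangle-\tfrac12\langle\hat u^t,\check u^t\rangle\Big).\tag{4}$$

A probe costs at most $b+1$ contacts, and each contact returns at most two gradients.

### 2.2. Complexity analysis

The analysis rests on the fact that (3) is unbiased for the scaled drift error $u^t=(\nabla h(x^t)-v)/\sigma$ at all times $t$ simultaneously. One increment, chosen with probability proportional to its length, stands in for the whole path integral. Hence $\hat W$ is unbiased for the log-likelihood ratio between the centralized block and the draft. Step 3 converts such estimates into rejection sampling by the device of [4].

**Theorem 1** *Let $\sigma,\zeta>0$ and $\nu\in(0,1)$. Suppose that the expected path length of (1) is at most $\ell$. Put*

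$$q=2\log\frac{6T^2}\nu,\qquad\bar\Lambda=1\vee\Big(\frac{q\,\zeta\ell\sqrt T}\sigma\Big)^{2/3}.$$

*Take $K=\lceil T/\bar\Lambda\rceil$, $b=\lceil P^{2/3}(1\vee\bar\Lambda/T)\rceil$ and $D=c_0\sigma/(q\zeta\sqrt K)$, with a small absolute constant $c_0$. Then the law of $(g^t,x^{t+1})_{t<T}$ under PLEDGE is within total variation $\nu$ of its law under (1). In expectation, PLEDGE uses $O(T)$ draft steps,*

$$O\big(P+P^{2/3}\bar\Lambda\big)\ \text{contacts},\qquad\text{and}\qquad O\Big((\bar\Lambda\wedge T)+\frac{P+P^{2/3}\bar\Lambda}p\Big)\ \text{rounds}.$$

Thus any high-probability statement about (1), such as escape from saddle points [10], holds for PLEDGE with the failure probability increased by at most $\nu$. The proof is in Appendix C.

## 3. Optimality for Perturbed Gradient Descent

We now also assume that each $f_i$ is $L$-smooth and that $f(x^0)-\inf f\le\Delta$. The target is

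$$x^{t+1}=x^t-\eta\big(\nabla f(x^t)+\sigma\xi^t\big),\qquad\eta=1/L.\tag{5}$$

Define

$$\varepsilon=\sqrt{\frac{L\Delta}T},\qquad\Lambda=T\Big(\frac{\zeta\varepsilon}{L\sigma}\Big)^{2/3},$$

with $\Lambda=\infty$ when $\sigma=0$. We assume $\sigma\sqrt d\le\varepsilon$. This is the perturbation scale of [2], at which (5) finds an $O(\varepsilon)$-stationary point. The expected path length is then at most $2\eta\varepsilon T$ (Appendix C.3).

For the lower bound we allow much more than PLEDGE uses. In a *$B$-protocol*, the server knows $f_1$, selects clients adaptively, and sends them arbitrary messages. A contacted client returns its values and gradients at up to $B$ points named by the server. It also returns $B$ bits that may depend arbitrarily on its entire function and on everything it has received. Computation, memory and shared randomness are unlimited. PLEDGE is a $2$-protocol.

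**Theorem 2** *There are absolute constants $c,C>0$ with the following property. Let $P\ge3$, $0<\zeta\le L$, $\Gamma=\log(TPBL/\zeta)$, $d\ge C\Gamma^2$ and $0\le\sigma\le\varepsilon/\sqrt d$. Suppose that, on every instance, the output $\hat x$ of a $B$-protocol can be coupled with the last iterate of (5) so that*

$$\mathbb P\Big[\|\hat x-x^T\|\le c\,\eta\varepsilon T/\sqrt\Gamma\Big]\ge\tfrac34.$$

*Then its worst-case expected costs are at least*

$$c\,\frac{\Lambda\wedge T}{\Gamma^5}\ \text{rounds}\qquad\text{and}\qquad c\Big(P+\frac{(P^{2/3}\Lambda)\wedge(PT)}{\Gamma^6}\Big)\ \text{contacts}.$$

The tolerated error is comparable to the bound on the whole path length, up to the factor $\sqrt\Gamma$. A coarse approximation of the final model is therefore about as expensive as reproducing every iterate.

**Corollary 3** *Under the conditions of Theorem 2, with $B\ge2$ and $\nu\le1/4$, the minimax expected number of rounds for reproducing the law of $x^T$ within total variation $\nu$ is*

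$$\tilde\Theta\Big((\Lambda\wedge T)+\frac{P+\big((P^{2/3}\Lambda)\wedge(PT)\big)}p\Big).$$

*The same holds for the whole trajectory. Here $\tilde\Theta$ hides powers of $\Gamma$ and $\log(1/\nu)$.*

The hard instance leads the iterate over a sequence of ridges. At each ridge, a small force contributed by the clients decides the direction of descent, and that direction determines which force acts next. See Appendix D.

## 4. Limitations

We assume exact local gradients. The upper bound needs Gaussian noise, whereas [2] perturbs uniformly on a ball. The lower bound uses only that the $\xi^t$ are independent with centered $1$-sub-Gaussian coordinates, so it covers both choices. Theorem 1 also applies to smaller step sizes and to $\sigma>\varepsilon/\sqrt d$, but we do not claim optimality there.

## References

[1] E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

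[2] Anonymous. Reducing communication in federated learning with a novel single-loop variance reduction method. Submission to *OPT 2022*.

[3] A. Beskos and G. O. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 2005.

[4] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.

[5] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[6] F. Chen, S. Chewi, A. Rakhlin, and M. S. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.

[7] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[8] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi. FedVARP: Tackling the variance due to partial client participation in federated learning. *UAI*, 2022.

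[9] X. Jiang, A. Rodomanov, and S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

[10] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *Journal of the ACM*, 2021.

[11] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

[12] Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

[13] X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. arXiv:2411.10996, 2024.

[14] T. Murata and T. Suzuki. Bias-variance reduced local SGD for less heterogeneous federated learning. *ICML*, 2021.

[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

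[16] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *STOC*, 1991.

[17] K. Oko, S. Akiyama, D. Wu, T. Murata, and T. Suzuki. SILVER: Single-loop variance reduction and application to federated learning. *ICML*, 2024.

[18] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

[19] Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[20] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

# Appendix

Appendix A reviews related work, and Appendix B collects assumptions and tools. Appendix C analyzes PLEDGE. Appendix D proves the lower bound.

## Appendix A. Further Literature Review

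### A.1. Federated learning

Existing rates under Hessian similarity [2, 9, 14, 17, 18] concern stationarity or suboptimality. The corresponding lower bounds let an algorithm return any good point, so they do not determine the cost of returning a particular one. Estimator (2) is that of SAGA [7], brought to client sampling in [8] and analyzed under similarity in [9]. The increments in (3) are those of SARAH [15] and of the estimator in [2].

A natural baseline is to run drafts of $K$ steps with the exact correction $v=\nabla h(x^a)$ and no verification. By the chain rule and (7) below, the KL divergence of (5) from this process is at most

$$\frac{\zeta^2K^2}{2\sigma^2}\sum_t\mathbb E\|x^{t+1}-x^t\|^2\le2\Lambda^3\frac{K^2}{T^2}.$$

Pinsker's inequality then gives the third row of Table 1.

**Table 1:** Rounds for $1\le\Lambda\le T$, omitting logarithms and the initialization cost $P/p$.

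| Goal | Method | Rounds |
|---|---|---|
| Stationary point | FLEDGE [2], large local budget | $\frac{\zeta\Delta}{\varepsilon^2}\big(1+\frac{\sqrt P}p\big)$ |
| Reproduce (5) | Synchronous steps | $T\cdot\frac Pp$ |
| Reproduce (5) | Unverified local updates | $\frac{\Lambda^{3/2}}\nu\cdot\frac Pp$ |
| Reproduce (5) | PLEDGE (Theorem 1) | $\Lambda\big(1+\frac{P^{2/3}}p\big)$ |
| Reproduce (5) | Lower bound (Theorem 2) | $\Lambda\big(1+\frac{P^{2/3}}p\big)$ |

### A.2. Simulation and lower bound techniques

Rejection sampling of paths with Poisson estimators appears in [3]. Our step 3, including the clipping, is the first-order rejection sampling of [4]. It was extended to stochastic queries in [5] and to diffusion paths in [6], which is the closest earlier work in technique. Drafting with a cheap model and verifying with an expensive one is the principle of speculative decoding [12]. Our additions are the nonlinear draft supplied by one client, the probe (3), and the block and refresh rules based on path length. Together they remove the dependence on smoothness and give the optimal dependence on $P$.

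The lower bound builds on pointer chasing [13, 16]. Encoding a computation in gradient descent appears, for example, in [1]. Hiding a direction in weakly biased signs across components is used for finite-sum oracle bounds in [19]. Lemma 10 combines that idea with pointer chasing and handles arbitrary messages.

## Appendix B. Assumptions and Tools

### B.1. Assumptions

All $f_i$ are twice continuously differentiable.

**Assumption 1 (Smoothness)** $\|\nabla^2f_i(x)\|\le L$ for all $i,x$.

**Assumption 2 (Initial gap)** $f(x^0)-\inf f\le\Delta$.

**Assumption 3 (Hessian heterogeneity)** $\|\nabla^2f_i(x)-\nabla^2f_j(x)\|\le\zeta$ for all $i,j,x$.

Theorem 1 uses only Assumption 3. An *instance* in Theorem 2 satisfies all three. Unsubscripted constants $c,C$ are absolute and may change between occurrences. For a real random variable, $\|\cdot\|_q$ is the $L^q$ norm.

### B.2. Tools

**Proposition 4 (Pinelis [20])** *If $Z_1,\dots,Z_b$ are independent centered vectors in $\mathbb R^d$ with $\|Z_k\|\le R$, then $\mathbb P[\|\sum_kZ_k\|\ge r]\le2\exp(-r^2/(2bR^2))$.*

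**Proposition 5** *Let $\xi^t$ be finitely many independent standard Gaussian vectors. Suppose that $u^t$ depends only on earlier $\xi$'s and that $\sum_t\|u^t\|^2\le Y^2$ for a constant $Y$. Then*

$$\mathbb E\exp\sum_t\big(\langle u^t,\xi^t\rangle-\tfrac12\|u^t\|^2\big)=1,\qquad\Big\|\sum_t\langle u^t,\xi^t\rangle\Big\|_q\le C\sqrt q\,Y\quad(q\ge2).$$

The identity follows by successive conditioning. Applied to multiples of $u^t$, it shows that the sum is $Y$-sub-Gaussian, which gives the moment bound.

In $N$-step *pointer chasing*, Alice and Bob hold $\pi_A,\pi_B:[n]\to[n]$. Starting from $1$, they apply $\pi_A,\pi_B,\pi_A,\dots$ for $N$ steps and must output the parity of the result.

**Proposition 6 (Mao, Yang, and Zhang [13, Corollary 1.3])** *Every randomized protocol for this problem with $N-1$ alternating messages, Alice speaking first, and error at most $1/3$ communicates $\Omega(n/N+N)$ bits.*

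## Appendix C. Missing Proofs for PLEDGE

### C.1. Intuition behind PLEDGE

In a block of $K$ steps and length $D$, the drift error is about $\zeta D$. The likelihood ratio is of constant order when $K\zeta^2D^2\lesssim\sigma^2$. With $n$ blocks we have $K\approx T/n$ and $D\approx\ell/n$, which gives $n\approx(\zeta\ell\sqrt T/\sigma)^{2/3}$.

A minibatch of size $b$ tolerates stored gradients that are $\sqrt b$ blocks old. A block therefore costs about $b+P/\sqrt b$ contacts, which is smallest at $b\approx P^{2/3}$.

### C.2. Reproducing the Trajectory (Proof of Theorem 1)

We use two lemmas. In both, we condition on the accepted history up to the start $a$ of a block. This history determines the stored gradients.

**Lemma 7** *An estimate $v$ has mean $\nabla h(x^a)$ and satisfies*

$$\mathbb P[\|v-\nabla h(x^a)\|\ge r]\le2\exp\big(-r^2/(8\zeta^2D^2)\big).$$

**Lemma 8** *Every draft is accepted with probability at least $e^{-2}$. The law of the accepted block is within total variation $6e^{-q/2}$ of the law of (1), continued from the same history and stopped by the same rule.*

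**Proof of Lemma 7** Unbiasedness is immediate. Fix $i$, and let $\ell'$ be the path length travelled since $y_i$ was last set. The blocks completed since then made fewer than $P$ refreshes in total, because the order is cyclic. They also made at least $P\ell'/(D\sqrt b)$ refreshes. Hence $\ell'\le D\sqrt b$ and $\|\nabla h_i(x^a)-y_i\|\le\zeta D\sqrt b$. Apply Proposition 4 with $R=2\zeta D/\sqrt b$. ∎

**Proof of Lemma 8** Let $\bar W=\mathbb E[\mathrm{clip}(\hat W)\mid v,\text{draft}]\in[-1,1]$. The acceptance probability is

$$\mathbb E\big[((1+\bar W)/2)^J\big]=e^{\bar W-1}\ge e^{-2}.$$

Given $v$, the accepted block therefore has density $e^{\bar W}/\mathbb Ee^{\bar W}$ with respect to the draft law.

By Lemma 7, $\|v-\nabla h(x^a)\|\le\zeta D\sqrt{8q}$ except with probability $2e^{-q}$. Fix such a $v$. Expectations below are over one draft and its probes.

*The likelihood ratio.* The event $\{t<\tau\}$ is determined by $g^0,\dots,g^{t-1}$. Multiplying Gaussian densities shows that the centralized block has density $e^W$ with respect to the draft law, where

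$$W=\sum_{t=a}^{\tau-1}\big(\langle u^t,\xi^t\rangle-\tfrac12\|u^t\|^2\big),\qquad u^t=\frac{\nabla h(x^t)-v}\sigma.$$

For $t<\tau$ we have $\ell_t\le D$. Since $\zeta D\sqrt K/\sigma=c_0/q$, it follows that $\sum_t\|u^t\|^2\le(c_0/q)^2(1+\sqrt{8q})^2\le1$. Proposition 5, applied to $2u^t$, gives $\mathbb Ee^{2W}\le e$.

*Unbiasedness.* Given the draft, a probe selects each index $s\in(a,\tau)$ with probability $\|x^s-x^{s-1}\|/D$. The expectation of (3) thus telescopes to $u^t$. The two probes are conditionally independent, so $\mathbb E[\hat W\mid\text{draft}]=W$.

*Moments.* Now condition on $(\hat v,i,U)$ instead. This triple is independent of the draft noise. The vector $\mathbb 1[t<\tau]\hat u^t$ depends only on $\xi^a,\dots,\xi^{t-1}$, and

$$\sum_t\|\hat u^t\|^2\le Y^2,\qquad Y:=\frac{\sqrt K}\sigma\big(\|\hat v-v\|+\zeta D\big).$$

Lemma 7 and the bound on $v$ give $\|Y\|_q\le Cc_0/\sqrt q$. We bound the linear part of (4) by Proposition 5, and the quadratic part by Cauchy–Schwarz and independence of the two probes. For small $c_0$,

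$$\|\hat W\|_q\le C\sqrt q\,\|Y\|_q+\tfrac12\|Y\|_q^2\le1/e.$$

*The effect of clipping.* By Jensen's inequality and $q\ge2$,

$$\mathbb E(W-\bar W)^2\le\mathbb E(|\hat W|-1)_+^2\le\mathbb E|\hat W|^q\le e^{-q}.$$

Hence

$$\mathbb E|e^W-e^{\bar W}|\le\mathbb E\big[(e^W\vee e)\,|W-\bar W|\big]\le\sqrt{e+e^2}\,e^{-q/2}\le4e^{-q/2}.$$

As $\mathbb Ee^W=1$, we also have $|\mathbb Ee^{\bar W}-1|\le4e^{-q/2}$. The total variation given $v$ is at most half the sum of these two bounds. Adding the exceptional probability $2e^{-q}$ proves the claim. ∎

**Proof of Theorem 1** There are at most $T$ blocks. Coupling them in turn by Lemma 8 bounds the total variation by $6Te^{-q/2}=\nu/T$.

A trajectory of path length $\ell'$ has $n\le T\wedge(1+T/K+\ell'/D)$ blocks. It causes at most $(PT)\wedge(n+P\ell'/(D\sqrt b))$ refreshes. Both counts are functions of the trajectory. Passing from (1) to PLEDGE changes their expectations by at most $1$ and $P$ respectively, since the total variation is at most $1/T$. In particular,

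$$\mathbb En\le\bar n:=T\wedge(2+T/K+\ell/D).$$

By Lemma 8 and Wald's identity, steps 1–3 of a block use $O(K)$ draft steps, $O(b)$ contacts and $O(1+b/p)$ rounds in conditional expectation. The expected number of contacts is therefore $O(Q)$, where

$$Q=P+b\bar n+\frac{P\ell}{D\sqrt b},\tag{6}$$

and the expected number of rounds is $O(\bar n+Q/p)$.

The parameters satisfy $\ell/D\le c_0^{-1}\bar\Lambda^{3/2}\sqrt{K/T}$. If $\bar\Lambda\le T$, then $K\le2T/\bar\Lambda$, so both $\ell/D$ and $\bar n$ are $O(\bar\Lambda)$, while $b\asymp P^{2/3}$. If $\bar\Lambda>T$, then $K=1$, $\bar n\le T$ and $b\asymp P^{2/3}\bar\Lambda/T$. In both cases (6) is $O(P+P^{2/3}\bar\Lambda)$, and $\bar n=O(\bar\Lambda\wedge T)$ and $K\bar n=O(T)$. ∎

### C.3. Perturbed Gradient Descent (Proof of Corollary 3)

For (5), smoothness gives

$$\mathbb Ef(x^{t+1})\le\mathbb Ef(x^t)-\tfrac\eta2\mathbb E\|\nabla f(x^t)\|^2+\tfrac\eta2\sigma^2d.$$

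Summing yields $\sum_t\mathbb E\|\nabla f(x^t)\|^2\le3T\varepsilon^2$, and hence

$$\sum_t\mathbb E\|x^{t+1}-x^t\|^2\le4\eta^2T\varepsilon^2.\tag{7}$$

By Cauchy–Schwarz we may take $\ell=2\eta\varepsilon T$, so $\bar\Lambda=1\vee(2q)^{2/3}\Lambda$. Use PLEDGE when $P^{2/3}\Lambda\le PT$. Otherwise run (5) synchronously in $T\lceil P/p\rceil$ rounds. The lower bound follows from Theorem 2, because a round contains at most $p$ contacts. ∎

## Appendix D. Lower Bound

Let $m=\lceil C_2\Gamma\rceil$ with a large absolute constant $C_2$, and let $\Omega=\{\pm1\}^m$. Given a number $N$ of *stages*, client $i$ holds a *table* with entries $s_{i,j,\alpha}\in\Omega\cup\{0\}$, for $j\in[N]$ and $\alpha\in\Omega$.

Call the tables *$\gamma$-admissible* if every coordinate of every average $\bar s_{j,\alpha}=\frac1P\sum_is_{i,j,\alpha}$ has absolute value in $[\gamma/8,\gamma]$. Such tables define the pointers

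$$\alpha_0=(1,\dots,1),\qquad\alpha_j=\operatorname{sign}\bar s_{j,\alpha_{j-1}}.$$

We first make (5) compute $\alpha_N$, and then show that computing $\alpha_N$ requires communication.

### D.1. Gradient Descent Chases Pointers

**Lemma 9** *Assume the conditions of Theorem 2, and let $P^{-1/2}\le\gamma\le1$. There is an integer $N$ with*

$$c\,\frac{T\wedge\gamma^{2/3}\Lambda}{m^5}-1\le N\le T$$

*such that, if $N\ge1$, each $f_i$ can be built from the table of client $i$ alone with the following properties.*

*(a) The value and gradient of $f_i$ at $x$ depend on at most one table entry, whose index is determined by $x$.*

*(b) For $\gamma$-admissible tables, Assumptions 1–3 hold.*

*(c) For $\gamma$-admissible tables, with probability at least $0.99$, a fixed set of $m$ coordinates of $x^T-x^0$ has sign pattern $\alpha_N$ and magnitudes at least $c\,\eta\varepsilon T/\sqrt m$.*

**Proof** *Parameters.* With a large constant $C_1$ and a small constant $c_1$, put

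$$\kappa=1\wedge\Big(\frac{\gamma\zeta\varepsilon}{L\sigma}\Big)^{2/3},\quad\lambda=\frac{c_1\kappa}{m^4},\quad\beta=\frac{\gamma\zeta}{20Lm\kappa},\quad S=C_1m,\quad N=\Big\lfloor\frac{\lambda T}{40S}\Big\rfloor.$$

Then $\kappa T=T\wedge\gamma^{2/3}\Lambda$, which gives the bounds on $N$. Since $\sigma\le\varepsilon$, we have $\gamma\zeta/L\le\kappa\le1$. Hence $\beta\le1/(20m)$ and $\log(1/\beta)\le m$.

*Construction.* Fix smooth functions as follows, with first and second derivatives bounded by absolute constants.

- $\chi_1,\chi_2,\chi_3$ take values in $[0,1]$. The function $\chi_1$ is supported in $[0,3]$ and equals $1$ on $[1,2]$. The function $\chi_2$ is supported in $[0,5]$ and equals $1$ on $[1,4]$. The function $\chi_3$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.
- $\psi:\mathbb R^m\to[0,1]$ is radial, equals $1$ for $\|y\|\le1/2$, and vanishes for $\|y\|\ge3/4$.
- $\vartheta$ is bounded, with $0\le\vartheta'\le1$ and $\vartheta'=1$ on $[-2,2]$. It acts coordinatewise on vectors.
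- $\phi$ is even and bounded. Its derivative is $2$-Lipschitz with $|\phi'|\le1$. Moreover, $\phi'(y)\ge4y/3$ on $[0,3/4]$ and $\phi'=1$ on $[3/4,2]$.
- $\Psi$ is even, with $|\Psi'|\le1$ and $\Psi'\le1/2$ on $[0,\infty)$. Moreover, $\Psi'(y)=y$ on $[0,1/4]$, $\Psi'=-1$ on $[2,3\lambda T+2]$, and $\Psi'=0$ beyond $3\lambda T+3$.

We use $3m+1$ coordinates $X=(z,y^{[0]},y^{[1]},o)$, consisting of a scalar *clock* $z$, two *registers* in $\mathbb R^m$, and an *output* $o\in\mathbb R^m$. The functions ignore the remaining coordinates. Register indices are read modulo $2$. Let

$$u_j=z/S-5(j-1),\qquad a_l(z)=1-\sum_{j\in[N],\ j\equiv l\ (\mathrm{mod}\ 2)}\chi_1(u_j).$$

Define

$$\begin{aligned}G(X)={}&\Psi(z+2)+\sum_{l=0}^1\sum_{k=1}^m\Big(\tfrac12(y_k^{[l]})^2-a_l(z)\phi(y_k^{[l]})\Big)\\&+\sum_{k=1}^m\Psi(o_k)-\chi_3(u_{N+1})\sum_{\alpha\in\Omega}\psi(y^{[N]}-\alpha)\langle\alpha,\vartheta(o)\rangle,\\H_i(X)={}&-\sum_{j=1}^N\chi_2(u_j)\sum_{\alpha\in\Omega}\psi(y^{[j-1]}-\alpha)\,\langle s_{i,j,\alpha},\vartheta(y^{[j]})\rangle.\end{aligned}$$

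Let $F_i=G+(\beta/\gamma)H_i$, with average $F$. The starting point is $X^0=(0,\alpha_0,\alpha_0,0)$. At any $X$, at most one pair $(j,\alpha)$ contributes to $H_i$ or its derivatives, which proves (a).

*Regularity.* For the same reason, $\|\nabla^2G\|,\|\nabla^2H_i\|\le C_0m$ for an absolute constant $C_0$ that does not depend on $c_1$ or $C_1$.

The oscillation of $\Psi$ is at most $3\lambda T+3$, and $\lambda T\ge40S$. The quadratic terms are nonnegative and sum to $m$ at $X^0$. By admissibility, all other terms of $F$ are $O(m)$ in total. Enlarging $C_0$, we get $F(X^0)-\inf F\le C_0m\lambda T$. Now set

$$r=\frac{\eta\varepsilon}{\lambda\sqrt{C_0m}},\qquad f_i(x)=\lambda Lr^2\,F_i\Big(X^0+\frac{x-x^0}r\Big).$$

The gap of $f$ is at most $\lambda Lr^2\cdot C_0m\lambda T=\Delta$. The heterogeneity is at most $2C_0m\lambda L\beta/\gamma=C_0c_1\zeta/(10m^4)\le\zeta$. The smoothness constant is at most $C_0m\lambda L+\zeta/2\le L$. This proves (b).

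*Noise.* In the variable $X$, iteration (5) reads

$$X^{t+1}=X^t-\lambda\nabla F(X^t)-\varsigma\xi^t,\qquad\varsigma=\lambda\sqrt{C_0m}\,\sigma/\varepsilon.$$

For each register coordinate, define $O^0=0$ and $O^{t+1}=(1-\lambda)O^t-\varsigma\xi^t$, using that coordinate of the noise. Each $O^t$ is sub-Gaussian with variance proxy $\varsigma^2/\lambda$. By a union bound, with probability at least $1-2(5m+1)Te^{-m}\ge0.99$, all relevant coordinates satisfy, at all times,

$$|\varsigma\xi^t|\le\varsigma\sqrt{2m}\le\frac\lambda8,\qquad|O^t|\le\varsigma\sqrt{\frac{2m}\lambda}\le\frac\beta{32}.\tag{8}$$

The first chain uses $\sigma/\varepsilon\le d^{-1/2}$ and $d\ge Cm^2$. The second uses

$$\frac{\varsigma\sqrt{2m/\lambda}}\beta=20\sqrt{2C_0c_1}\;\kappa^{3/2}\frac{L\sigma}{\gamma\zeta\varepsilon}\le20\sqrt{2C_0c_1}.$$

The rest of the proof is deterministic under (8).

*The clock.* Everywhere, $|\partial_zF-\Psi'(z+2)|\le Cm/S\le1/4$. Thus $z^{t+1}-z^t\in[\lambda/2,3\lambda/2]$ for all $t<T$. Each unit interval of $z/S$ takes at least $S/(2\lambda)$ steps to cross, and $u_{N+1}\ge1$ whenever $t\ge T/2$. *Stage $j$* is the period in which $0\le u_j<5$.

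*The registers.* For a register coordinate $y$, put $w=y-O$. Say that a register *holds* $\alpha$ if $\|w-\alpha\|_\infty\le3\beta$. In that case $\|y-\alpha\|\le4\beta\sqrt m<1/2$. So, near $y$, the factor $\psi(\cdot-\alpha)$ is identically $1$ and the other factors $\psi(\cdot-\alpha')$ vanish.

Suppose that stage $j$ is in progress, register $j-1$ holds $\alpha_{j-1}$, and $|w|\le1+2\beta$ in both registers. Then every register coordinate obeys

$$w^+=(1-\lambda)w+\lambda\big(a\,\phi'(w)+\omega\big),\tag{9}$$

where $a=a_l(z)\in[0,1]$ belongs to its register. The term $\omega$ is the sum of $a(\phi'(y)-\phi'(w))$, which has magnitude at most $\beta/16$, and a force. The force is zero in register $j-1$. In coordinate $k$ of register $j$ it equals $\chi_2(u_j)(\beta/\gamma)(\bar s_{j,\alpha_{j-1}})_k$. Hence $|\omega|\le2\beta$, and (9) preserves $|w|\le1+2\beta$.

When $a=1$ and $w\ge3/4$, (9) gives

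$$|w^+-1|\le(1-\lambda)|w-1|+2\lambda\beta,\tag{10}$$

and the symmetric bound holds near $-1$. Since $a_{j-1}=1$ during stage $j$, register $j-1$ keeps holding $\alpha_{j-1}$.

Consider coordinate $k$ of register $j$, and assume by symmetry that $(\alpha_j)_k=1$. While $1\le u_j\le4$, admissibility gives $\omega\ge\beta/16$. There are three periods.

1. For $u_j\in[1,2]$ we have $a=0$. After $n$ steps, $w\ge\beta/16-3(1-\lambda)^n$. So $w\ge0$ after $O(\lambda^{-1}\log(1/\beta))$ steps.
2. For $u_j\in[2,3]$, (9) preserves $w\ge0$.
3. For $u_j\in[3,4]$ we have $a=1$. While $0\le w\le3/4$, (9) gives $w^++\beta/8\ge(1+\lambda/3)(w+\beta/8)$. Afterwards (10) applies. So $|w-1|\le3\beta$ after $O(\lambda^{-1}\log(1/\beta))$ steps.

Each period has at least $C_1m/(2\lambda)$ steps, which is enough for large $C_1$. By (10), register $j$ then holds $\alpha_j$ for the rest of the stage. By induction on $j$, register $N$ holds $\alpha_N$ at the end of stage $N$. It continues to do so by (10), since $a_N=1$ and no force acts on it afterwards.

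*The output.* Assume again that $(\alpha_N)_k=1$. At all times the drift of $o_k$ is

$$-\Psi'(o_k)+\chi_3(u_{N+1})\vartheta'(o_k).$$

Each step has size at most $3\lambda$. On $[-1/8,1/4]$ we have $o_k^+\ge(1-\lambda)o_k-\lambda/8$. Together these facts give $-1/8\le o_k\le3\lambda T$ throughout. For $t\ge T/2$, the drift is at least $1/2$ on this range, so each step gains at least $\lambda/4$. Hence $o_k^T\ge-1/8+\lambda T/12\ge\lambda T/16$. Multiplying by $r$ proves (c). ∎

### D.2. Pointer Chasing with Weakly Informed Clients

Choose disjoint groups $I_0,I_1\subset\{2,\dots,P\}$, each of size $\lfloor(P-1)/2\rfloor\in[P/4,P/2]$. The clients in $I_{j\bmod2}$ *own* stage $j$, and all other clients have zero entries at that stage. In particular, $f_1$ is public.

By Lemma 9(a), a reply can be encoded in $B'=B(m+1)$ bits. The server's messages are functions of earlier replies and the shared randomness. A $B$-protocol therefore becomes a *blackboard protocol*: at each contact, a client determined by the board writes $B'$ bits on it.

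Consider the following input distribution. For each entry $e=(j,\alpha)$, draw $\pi_e\in\Omega$ independently and uniformly. Given $\pi$, each owner $i$ of stage $j$ receives an independent $s_{i,e}\in\Omega$, with independent coordinates and mean $\gamma\pi_e$. In this subsection, $\alpha_j=\pi_{(j,\alpha_{j-1})}$.

**Lemma 10** *Let $P^{-1/2}\le\gamma\le1/100$, $k=\lfloor1/(4\gamma^2)\rfloor$ and $1\le N\le T$. A deterministic blackboard protocol with $Nk$ contacts outputs $\alpha_N$ with probability at most $0.02$.*

**Proof** Given $\pi_e=\theta$, the density of $s_{i,e}$ with respect to the uniform law is

$$\varrho_\theta(s)=\prod_{l=1}^m(1+\gamma\theta_ls_l)\in[A^{-1},A],\qquad A:=(1-\gamma)^{-m}\le2^{m/64}.$$

Let $\Pi_j$ be the first $jk$ messages, and let $V=NkB'$ be the total number of bits. The inputs consistent with a prefix $\Pi$ form a product set $\prod_iR_i$. Thus the clients' tables remain independent given $(\pi,\Pi)$.

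*Few entries are disturbed.* Let $\delta=1/(4PA)$. Call $e$ *heavy* for $(\pi,\Pi)$ if, for some owner $i$, conditioning on $R_i$ changes the law of $s_{i,e}$ given $\pi$ by more than $\delta$ in total variation. Relative entropy with respect to a product measure is superadditive. Together with Pinsker's inequality, this gives

$$2\delta^2\cdot\#\{\text{heavy entries}\}\le\sum_i\log\frac1{\mathbb P[R_i\mid\pi]}=\log\frac1{\mathbb P[\Pi\mid\pi]}.$$

With probability at least $0.99$, the full transcript has conditional probability at least $2^{-V}/100$. In that case every prefix has at most $M=(V+5)/\delta^2$ heavy entries.

For $0\le j<N$, let $\mathcal H_j$ be the set of $\alpha$ such that $(j+1,\alpha)$ is heavy for $(\pi,\Pi_j)$. Let $\mathcal H_N$ contain only the output. Then $\mathcal H_0=\emptyset$. Moreover, $\mathcal H_j$ is a function of $\Pi_j$ and of the entries of $\pi$ at stages with the parity of $j+1$.

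If the protocol succeeds and the bound on heavy entries holds, then one of the events

$$E_j=\{\alpha_{j-1}\notin\mathcal H_{j-1},\ \alpha_j\in\mathcal H_j,\ |\mathcal H_j|\le M\},\qquad j\in[N],$$

occurs. We bound each of them.

*A reference measure.* Fix $\pi$ at all stages before $j$, which fixes $e=(j,\alpha_{j-1})$. Then fix all other entries of $\pi$ except $\theta=\pi_e=\alpha_j$, which remains uniform. Let $\mathbb P_\theta$ be the law of the tables given $\theta$. Let $\mathbb P_0$ be the same law with the owners' entries $s_{i,e}$ made uniform. Neither $\mathbb P_0$ nor the map $\Pi_j\mapsto\mathcal H_j$ depends on $\theta$.

Fix $\theta$ and a prefix $\Pi=\Pi_{j-1}$ for which $e$ is not heavy. For each owner $i$, put

$$r_i=\frac{\mathbb P_0[R_i]}{\mathbb P_\theta[R_i]}=\mathbb E_\theta\big[1/\varrho_\theta(s_{i,e})\mid R_i\big].$$

Without the conditioning this expectation equals $1$. Hence $|r_i-1|\le A\delta=1/(4P)$, and

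$$\mathbb P_\theta[\Pi]=\mathbb P_0[\Pi]\Big/\prod_ir_i\le\tfrac43\,\mathbb P_0[\Pi].\tag{11}$$

Given $\Pi$, the likelihood ratio of owner $i$'s whole table is $Z_i=r_i\varrho_\theta(s_{i,e})$. For other clients it is $Z_i=1$. Since $\mathbb E_\theta\varrho_\theta(s_{i,e})=(1+\gamma^2)^m$ and $e$ is not heavy,

$$\mathbb E_0[Z_i^2\mid\Pi]=\mathbb E_\theta[Z_i\mid\Pi]\le\Big(1+\frac1{4P}\Big)^2(1+\gamma^2)^m.$$

*The next $k$ contacts.* These messages are determined by revealing the whole tables of at most $k\le P$ distinct, adaptively chosen clients. The tables are independent under both conditional laws. The likelihood ratio $Z$ of the revealed data is therefore the product of the revealed $Z_i$. Successive conditioning gives

$$\mathbb E_0[Z^2\mid\Pi]\le\Big(1+\frac1{4P}\Big)^{2k}e^{\gamma^2mk}\le2e^{m/4}.$$

Let $\mathcal E_\theta=\{\theta\in\mathcal H_j,\ |\mathcal H_j|\le M\}$, an event determined by $\Pi_j$. By Cauchy–Schwarz,

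$$\mathbb P_\theta[\mathcal E_\theta\mid\Pi]\le\big(2e^{m/4}\,\mathbb P_0[\mathcal E_\theta\mid\Pi]\big)^{1/2}.$$

Sum over the prefixes for which $e$ is not heavy, using (11) and Jensen's inequality. This gives $\mathbb P_\theta[E_j]\le2(e^{m/4}\mathbb P_0[\mathcal E_\theta])^{1/2}$.

Finally, $\sum_\theta\mathbb P_0[\mathcal E_\theta]\le M$. Averaging over $\theta$ yields

$$\mathbb P[E_j]\le2\big(e^{m/4}M2^{-m}\big)^{1/2}\le8P\sqrt{V+5}\;2^{-m/4}.$$

Since $N\le T$ and $V\le TPB(m+1)$, the sum over $j$ is at most $0.01$ for large $C_2$. ∎

### D.3. Proof of Theorem 2

Stopping a protocol at $100$ times its worst-case expected cost loses at most $0.01$ in success probability. By Lemma 9(c), with a small enough constant in the tolerance, the stopped protocol recovers $\alpha_N$ with probability at least $0.73$ on every admissible input. We prove three bounds.

*The term $P$.* Translate so that $x^0=0$. Draw $i^*\in\{2,\dots,P\}$ and $s\in\{\pm1\}$ uniformly, and let

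$$f_i(x)=\frac L{2T}x_1^2-\mathbb 1[i=i^*]\,sP\varepsilon x_1.$$

The gap is $\Delta/2$ and the Hessians coincide. The variable $sx_1^T$ has mean at least $(1-1/e)\eta\varepsilon T$ and variance proxy at most $\eta^2\varepsilon^2T/d$. It thus exceeds $\eta\varepsilon T/2$ with probability at least $0.99$, so the stopped protocol recovers $s$ with probability at least $0.73$.

With at most $(P-1)/4$ contacts, a protocol meets $i^*$ with probability at most $1/4$, and so recovers $s$ with probability at most $5/8$. Hence $\Omega(P)$ expected contacts are necessary. Since $p\le P$, so are $\Omega(1)$ expected rounds. These bounds also cover the cases below in which $N\le1$.

*Rounds.* Apply Lemma 9 with $\gamma=1$, and identify $\Omega$ with $[2^m]$ so that $\alpha_0$ corresponds to $1$. Give each owner of an odd stage the entries $\pi_A(\alpha)$, and each owner of an even stage the entries $\pi_B(\alpha)$. These tables are $1$-admissible.

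Alice and Bob can simulate $R$ rounds with $2R$ alternating messages and at most $RPB'$ bits. If $2R\le N-1$, Proposition 6 gives $NPB'\ge c2^m/N$, which is false for large $C_2$. The expected number of rounds is therefore $\Omega(N)=\Omega((\Lambda\wedge T)/m^5)$.

*Contacts.* If $P<1600^2m$, the claimed bound follows from the round bound, since rounds without contacts can be deleted.

Otherwise take $\gamma=16\sqrt{m/P}\le1/100$ and the distribution of Appendix D.2. Given $\pi$, each coordinate of $\bar s_e$ has a mean of magnitude in $[\gamma/4,\gamma/2]$, with the sign prescribed by $\pi_e$. By Hoeffding's inequality, it deviates from this mean by more than $\gamma/8$ with probability at most $2e^{-\gamma^2P/64}=2e^{-4m}$. A union bound over the $Nm2^m$ coordinates shows that, with probability at least $0.99$, the tables are $\gamma$-admissible and $\operatorname{sign}\bar s_e=\pi_e$ for all $e$.

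The stopped protocol thus outputs $\alpha_N$ with probability at least $0.72$ under this distribution. The same holds for some fixing of its randomness. By Lemma 10, its budget exceeds $Nk$, where $k=\lfloor P/(1024m)\rfloor$. Since $\gamma\ge P^{-1/2}$, the expected number of contacts is

$$\Omega(Nk)=\Omega\Big(\frac Pm\cdot\frac{T\wedge\gamma^{2/3}\Lambda}{m^5}\Big)\ge\Omega\Big(\frac{(PT)\wedge(P^{2/3}\Lambda)}{m^6}\Big).$$

As $m=\Theta(\Gamma)$, the theorem follows. ∎
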